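# Sharp Dependence of the Ziv-Zakai Bound on the Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the Ziv-Zakai bound (ZZB) on the minimum mean squared error (MMSE) can gain from using $M$ hypotheses in place of two. First, it is shown that for every prior, channel and dimension, with or without valley filling, the gain is at most the factor $c_M=\frac1{M-1}\sum_{j<M}(M-j)/j^2$, which increases to $\pi^2/6$. Time-delay estimation attains all these constants asymptotically. For scalar inputs, the largest ratio between the $N$-ary and $M$-ary bounds is then found for all $M<N$. It is $c_N/c_M$ without valley filling, and the value of an explicit linear program with it. In every dimension, the worst-case relative loss from stopping at $M$ hypotheses is $(6/\pi^2)(\ln M)/M+O(1/M)$. Finally, it is shown that an additional hypothesis can lower the bound for vector inputs, and that for scalar inputs neither additional hypotheses nor valley filling can make a loose bound tight.

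## I. Introduction

The minimum mean squared error (MMSE) of a Bayesian estimation problem can rarely be computed, so it is usually studied through lower bounds. Some come from the Cauchy-Schwarz inequality [1] and others from entropy. This work concerns the Ziv-Zakai bound (ZZB) [2]–[4], which comes from hypothesis testing.

The modern form of the ZZB is due to Bell et al. [5], [6]. It applies to vectors and uses a test among any number $M\ge2$ of hypotheses. Jeong, Dytso and Cardone [7], [8] extended it to arbitrary input distributions, and Merhav [9] recently adapted the $M$-ary construction to list estimation.

Tests among many hypotheses are much harder to evaluate than binary ones, and little is known about the return on this effort. The $M$-ary bound is known to be at least the binary one. Routtenberg and Tabrikian [10] obtained a scalar bound that amounts to $M=\infty$, and proved that it too dominates the binary bound. There is no gain for symmetric unimodal posteriors [5], nor for unimodal priors in high noise [7]. Both [7] and [8] describe the role of $M$, and its interaction with valley filling, as unresolved.

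We ask the extremal question: *over all estimation problems, by what factor can additional hypotheses improve the ZZB?* We know of no earlier upper bound on this factor. One might expect it to be infinite, since for orthogonal signals at high signal-to-noise ratio the error probability grows linearly in $M$. The answer is $\pi^2/6$, or about $2.16$ dB.

### A. Contributions and Paper Organization

In Section II, we find the largest gain over the binary bound for each $M$ (Theorem 1 and Proposition 1). For scalar inputs, we find the largest gain between any two numbers of hypotheses, both without and with valley filling (Theorems 2 and 3). We also obtain the worst-case rate of convergence in $M$ in every dimension (Theorem 4).

In Section III, we show that monotonicity in $M$ fails in dimension two (Proposition 2). We then characterize the tightness of the valley-filled bound for arbitrary scalar inputs (Theorem 5). This settles the scalar case of a question left open in [7, Sec. III-A].

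### B. Notation

The estimand $\mathbf X\in\mathbb R^d$ has a finite second moment, and the observation $\mathbf Y$ takes values in an arbitrary measurable space. We write $\mathrm{mmse}=\mathbb E\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\|^2$, $[a:b]=\{a,\dots,b\}$ and $x_+=\max\{x,0\}$. Valley filling is the map $\mathcal Vf(t)=\sup_{u\ge t}f(u)$, and $Q$ is the standard Gaussian tail function.

Euler's totient function is $\varphi$; it satisfies $\sum_{r\mid n}\varphi(r)=n$. We put $\Phi(x)=\sum_{r\le x}\varphi(r)/r^2$. For integers $j\ge1$, let
$$
w_M(j)=\frac{(M-j)_+}{M-1},\qquad w_\infty(j)=1,\qquad c_M=\sum_{j\ge1}\frac{w_M(j)}{j^2}. \tag{1}
$$
The weights are non-increasing in $j$ and non-decreasing in $M$, and $c_M\uparrow c_\infty=\pi^2/6$.

## II. Gain from Additional Hypotheses and Rate of Convergence

We state the ZZB of [7, Thm. 1], with the integrated Bayes error written as in [7, App. D].

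**Definition 1.** For $\mathcal U=(\mathbf u_0,\dots,\mathbf u_{M-1})$, let $f_k$ be the density of $(\mathbf X-\mathbf u_k,\mathbf Y)$ with respect to a common $\sigma$-finite dominating measure $\nu$, and let
$$
h(\mathcal U)=M-\int\max_kf_k\,{\rm d}\nu. \tag{2}
$$
Given $i\in[1:d]$, say that $\mathcal U$ has *spacing* $t>0$ if $(\mathbf u_k)_i=kt$ for all $k$. Set
$$
z_M(t,i)=\sup_{\mathcal U\text{ of spacing }t}\frac{h(\mathcal U)}{M-1},\qquad z_\infty=\sup_{M\ge2}z_M. \tag{3}
$$
For $2\le M\le\infty$, the ZZB without and with valley filling is
$$
\mathsf{ZZ}(M)=\sum_{i=1}^d\int_0^\infty\frac t2\,z_M(t,i)\,{\rm d}t,\qquad
\overline{\mathsf{ZZ}}(M)=\sum_{i=1}^d\int_0^\infty\frac t2\,\mathcal Vz_M(t,i)\,{\rm d}t. \tag{4}
$$

We usually omit $i$. A statement about $\mathsf B(M)$ applies to both $\mathsf B=\mathsf{ZZ}$ and $\mathsf B=\overline{\mathsf{ZZ}}$.

The functions $z_M$ take values in $[0,1]$ and are Borel. Indeed, $M-h(\mathcal U)$ is the supremum of $\sum_k\mathbb E\,\psi_k(\mathbf X-\mathbf u_k,\mathbf Y)$ over randomized tests $\psi$ that are continuous in $\mathbf x$. Hence $h$ is upper semicontinuous, and (3) is a countable supremum of maxima over compact sets.

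By [7, App. A], every estimator $\hat{\mathbf X}(\mathbf Y)$ satisfies
$$
\Pr\big(|\hat X_i-X_i|\ge t/2\big)\ge\mathcal Vz_M(t,i),\qquad t>0. \tag{5}
$$
Taking the supremum extends (5) to $M=\infty$. Integration gives $\mathsf{ZZ}(M)\le\overline{\mathsf{ZZ}}(M)\le\mathrm{mmse}$.

Our main tool is an exact decomposition of $h$, analogous to the decomposition by first return times in Kac's lemma [11]. Let $\mathcal S_k=\{(\mathbf x,\mathbf y,s):0<s<f_k(\mathbf x,\mathbf y)\}$, and let $|\cdot|$ be the product of $\nu$ and Lebesgue measure. For $k<l$, define
$$
g(k,l)=\Big|(\mathcal S_k\cap\mathcal S_l)\setminus\bigcup_{k<m<l}\mathcal S_m\Big|
=\int\Big(\min\{f_k,f_l\}-\max_{k<m<l}f_m\Big)_+{\rm d}\nu, \tag{6}
$$
where an empty maximum is zero.

**Lemma 1.** *We have $h(\mathcal U)=\sum_{k<l}g(k,l)$. The number $g(k,l)$ depends only on $\mathbf u_k,\dots,\mathbf u_l$ and is unchanged by a common translation of these points. It does not decrease when intermediate points are deleted.*

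*Proof:* We have $h(\mathcal U)=\sum_k|\mathcal S_k|-|\bigcup_k\mathcal S_k|$. Consider a point that lies in exactly the sets with indices $k_1<\dots<k_r$, where $r\ge1$. It is counted $r-1$ times in this expression. In $\sum_{k<l}g(k,l)$, it is counted once for each of the $r-1$ pairs $(k_a,k_{a+1})$. The other claims follow from (6), whose value does not depend on the choice of $\nu$. ∎

If $d=1$, the only tuple of spacing $t$ is $u_k=kt$. Write $g_j(t)=g(0,j)$ for this tuple. Lemma 1 gives, for $2\le M\le\infty$ and integers $r,j\ge1$,
$$
z_M(t)=\sum_{j\ge1}w_M(j)\,g_j(t),\qquad g_{rj}(t)\le g_j(rt). \tag{7}
$$

**Lemma 2.** *Let $\lambda_1,\lambda_2,\ldots\ge0$. If $z_N(t)\le\sum_r\lambda_rz_M(rt)$ for all $t$ and $i$, then $\mathsf B(N)\le\mathsf B(M)\sum_r\lambda_r/r^2$.*

*Proof:* For $u\ge t$, we have $z_M(ru)\le\mathcal Vz_M(rt)$. So the hypothesis also holds with $\mathcal Vz$ in place of $z$. Multiply by $t/2$, integrate, and substitute $s=rt$ in the $r$th term. ∎

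### A. Largest Gain over the Binary Bound

**Theorem 1.** *For every joint distribution, every $d$ and $2\le M\le\infty$,*
$$
\mathsf B(2)\le\mathsf B(M)\le c_M\,\mathsf B(2)\le\frac{\pi^2}6\,\mathsf B(2). \tag{8}
$$

*Proof:* Let $M$ be finite. For $\mathbf u_k=k\mathbf u$, the consecutive pairs in Lemma 1 give $h(\mathcal U)\ge(M-1)h(\mathbf 0,\mathbf u)$. This is the known inequality $z_M\ge z_2$.

For any $\mathcal U$ of spacing $t$,
$$
g(k,l)\le|\mathcal S_k\cap\mathcal S_l|=h(\mathbf 0,\mathbf u_l-\mathbf u_k)\le z_2((l-k)t).
$$
There are $M-j$ pairs with $l-k=j$, so $z_M(t)\le\sum_jw_M(j)z_2(jt)$. The same inequality follows for $M=\infty$, and Lemma 2 applies. ∎

The upper bound on $h$ used here is the classical pairwise union bound (see, e.g., [12]). The gain is finite because pairs that are $j$ steps apart are discounted by $j^{-2}$ in the integral. The next result shows that the constants are sharp in the time-delay problem for which the ZZB was introduced [2].

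**Proposition 1.** *Let $X$ be uniform on $[0,1]$ and let $W$ be an independent standard Brownian motion. Observe*
$$
{\rm d}Y(\tau)=\rho\,\Delta^{-1/2}\,\mathbb 1\{X\le\tau<X+\Delta\}\,{\rm d}\tau+{\rm d}W(\tau),\qquad 0\le\tau\le2.
$$
*Put $q=2Q(\rho/\sqrt2)$. If $\rho\to\infty$ and $\Delta^2=o(q)$, then $\mathsf B(M)=(c_M+o(1))\,q/12$ for each $2\le M\le\infty$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Suppose that $d=1$ and that the posterior has a density $f(\cdot|\mathbf Y)$. Let $F(x)=\sup_{j\ge0}f(x+jt|\mathbf Y)$. By (6) and (7), $1-z_\infty(t)=\mathbb E\int(F(x)-F(x+t))\,{\rm d}x$. Telescoping along $x+t\mathbb Z$ gives
$$
z_\infty(t)=1-\mathbb E\int_0^t\max_{k\in\mathbb Z}f(x+kt|\mathbf Y)\,{\rm d}x.
$$
Thus $\mathsf{ZZ}(\infty)$ is the tightest bound in the class of Routtenberg and Tabrikian [10, eq. (41)]. They proved that it is at least $\mathsf{ZZ}(2)$, and (8) is the sharp reverse inequality.

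**Remark 2.** For the loss $|\hat X-X|^p$ with $p>0$, the weight $t/2$ in (4) becomes $pt^{p-1}/2^p$. The same proofs, with $\Delta^p=o(q)$, give the sharp constant $\sum_jw_M(j)j^{-p}$. This tends to $\zeta(p)$ if $p>1$. For absolute error, it grows like $\ln M$.

### B. Scalar Inputs

We now compare any two numbers of hypotheses, starting with the bound without valley filling.

**Theorem 2.** *Let $d=1$. For $2\le M<N\le\infty$,*
$$
\mathsf{ZZ}(M)\le\mathsf{ZZ}(N)\le\frac{c_N}{c_M}\,\mathsf{ZZ}(M),
$$
*and both constants are best possible.*

*Proof:* See Appendix B. ∎

In other words, $\mathsf{ZZ}(M)$ is non-decreasing while $\mathsf{ZZ}(M)/c_M$ is non-increasing. The difficulty is that (7) compares two terms only when one index divides the other. The proof therefore needs an inequality for the divisibility order (Lemma 3 in Appendix F).

The last row below is the fraction of $\mathsf{ZZ}(\infty)$ that $M$ hypotheses capture in the worst case.

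| $M$ | 2 | 3 | 4 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $c_M$ | 1 | 1.125 | 1.204 | 1.397 | 1.599 | 1.645 |
| $c_M/c_\infty$ | 0.608 | 0.684 | 0.732 | 0.849 | 0.972 | 1 |

With valley filling, the sharp constant is the value of a linear program.

**Definition 2.** For $2\le M<N\le\infty$, let $\kappa(M,N)$ be the infimum of $\sum_{r\ge1}\lambda_r/r^2$ over all $\lambda_r\ge0$ such that
$$
\sum_{r\mid n}\lambda_r\,w_M(n/r)\ge w_N(n)\qquad\text{for all }n\ge1. \tag{9}
$$
For finite $N$, only the variables and constraints with index below $N$ matter.

**Theorem 3.** *Let $d=1$. For $2\le M<N\le\infty$,*
$$
\overline{\mathsf{ZZ}}(M)\le\overline{\mathsf{ZZ}}(N)\le\kappa(M,N)\,\overline{\mathsf{ZZ}}(M).
$$
*The constant $\kappa(M,N)$ is best possible, even when $X$ and $\mathbf Y$ take finitely many values.*

*Proof:* See Appendix C. ∎

**Example.** We have $\kappa(2,N)=c_N$. For $(M,N)=(3,4)$, the constraints are $\lambda_1\ge1$, $\lambda_1/2+\lambda_2\ge2/3$ and $\lambda_3\ge1/3$. Hence
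$$
\kappa(3,4)=\frac{233}{216}>\frac{260}{243}=\frac{c_4}{c_3}.
$$
So valley filling leaves the largest gain from a third hypothesis unchanged, but raises the largest gain from a fourth.

### C. Rate of Convergence

In dimension $d\ge2$, an optimal tuple need not be an arithmetic progression, so (7) is unavailable. The comparison with $N=\infty$ nevertheless survives.

**Theorem 4.** *For every joint distribution, every $d$ and every finite $M\ge2$, we have $\mathsf B(M)\le\mathsf B(\infty)\le\kappa(M,\infty)\,\mathsf B(M)$, where*
$$
\frac{c_\infty}{c_M}\le\kappa(M,\infty)\le1+\frac{1+\Phi(M-1)}{M-1}. \tag{10}
$$
*Consequently, uniformly in $d$,*
$$
\sup_{P_{\mathbf X,\mathbf Y}:\ \mathsf B(2)>0}\ \frac{\mathsf B(\infty)}{\mathsf B(M)}=1+\frac6{\pi^2}\,\frac{\ln M}M+O\Big(\frac1M\Big). \tag{11}
$$

*Proof:* See Appendix D. ∎

Thus, as $\varepsilon\to0$, it takes $(6/\pi^2+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ hypotheses to come within a factor $1+\varepsilon$ of the limit in every problem.

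## III. Monotonicity and Tightness Analysis

### A. Vector Inputs

The scalar bounds are non-decreasing in $M$. This fails in the plane, even if only the bound with more hypotheses is valley-filled.

**Proposition 2.** *For $d=2$, there is a joint distribution with bounded $\mathbf X$ such that $\overline{\mathsf{ZZ}}(4)<\mathsf{ZZ}(3)$. In particular, $\mathsf B(4)<\mathsf B(3)$ for both versions of the bound.*

*Proof:* See Appendix E. ∎

### B. Tightness for Scalar Inputs

Bell [5] showed that symmetric unimodal posterior densities make the ZZB tight. The converse is given in [7, Cor. 1] for continuous inputs without valley filling. We remove both restrictions.

**Theorem 5.** *Let $d=1$, and let $\mu_{\mathbf y}$ be the conditional law of $e=X-\mathbb E[X|\mathbf Y]$ given $\mathbf Y=\mathbf y$. The following are equivalent:*

*(a) $\overline{\mathsf{ZZ}}(\infty)=\mathrm{mmse}$;*

*(b) $\mathsf{ZZ}(2)=\mathrm{mmse}$;*

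*(c) for almost every $\mathbf y$, apart from a possible atom at zero, $\mu_{\mathbf y}$ has an even density that is non-increasing on $(0,\infty)$.*

*Proof:* Clearly (b) implies (a). Under (c), let $f_{\mathbf y}$ be the density. Conditioning on $\mathbf Y$ gives
$$
z_2(t)\ge\mathbb E\int\min\{f_{\mathbf Y}(x),f_{\mathbf Y}(x+t)\}\,{\rm d}x=\Pr(|e|\ge t/2).
$$
Since $\mathrm{mmse}=\int_0^\infty\frac t2\Pr(|e|\ge t/2)\,{\rm d}t$, (b) follows.

Now assume (a). For almost every $t$, the conditional mean attains equality in (5) with $M=\infty$. It therefore minimizes $\Pr(|\hat X-X|\ge t/2)$ among all estimators. For such a $t$ and any $\delta\in\mathbb R$, the set
$$
\mathcal A=\{\mathbf y:\mu_{\mathbf y}((\delta-t/2,\delta+t/2))>\mu_{\mathbf y}((-t/2,t/2))\}
$$
is null, since otherwise $\mathbb E[X|\mathbf Y]+\delta\mathbb 1\{\mathbf Y\in\mathcal A\}$ would do better.

Let $(t,\delta)$ run through a countable dense set of such pairs, and exhaust an arbitrary open interval from inside. We find that, for almost every $\mathbf y$, no open interval has more mass than the centered open interval of the same length.

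Fix such a $\mathbf y$. For $s>0$, put $L(s)=\mu_{\mathbf y}((-\infty,-s])$ and $R(s)=\mu_{\mathbf y}([s,\infty))$. Then
$$
L(s-\delta)+R(s+\delta)\ge L(s)+R(s),\qquad|\delta|<s. \tag{12}
$$
Adding (12) for $\delta$ and $-\delta$ shows that $T=L+R$ is midpoint convex. Being monotone, $T$ is convex, and hence locally Lipschitz on $(0,\infty)$. Its non-increasing summands $L$ and $R$ are then locally Lipschitz too.

The left side of (12) is minimal at $\delta=0$, so $L'=R'$ almost everywhere. Both functions vanish at infinity, and therefore $L=R=T/2$. This is (c), with density $-T'(|x|)/2$. ∎

**Remark 3.** If $X$ is discrete, (c) forces $\mathrm{mmse}=0$. Taking $\mathbf Y$ constant shows that the strict inequality in [7, Thm. 4] holds for every non-constant discrete input of finite variance. The assumption made there on the support is thus unnecessary, as its authors expected.

## IV. Conclusion

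Additional hypotheses improve the ZZB by at most the factor $\pi^2/6$, and this factor is sharp. For scalar inputs, the sharp constant between any two numbers of hypotheses has been found for both versions of the bound, and all versions are tight for the same problems. The worst-case rate of convergence is the same in every dimension. For $d\ge2$, we have not determined the exact constants for general pairs $3\le M<N$, nor the tightness condition with valley filling.

## Appendix A: Proof of Proposition 1

With respect to Wiener measure, the likelihood of delay $x$ is $\ell_x=\exp(\rho Z_x-\rho^2/2)$. Under this measure the $Z_x$ are standard normal, and they are independent for delays at least $\Delta$ apart. For such delays,
$$
\mathbb E\min\{\ell_x,\ell_{x'}\}=q,\qquad
\mathbb E\min\{\ell_x,\ell_{x'},\ell_{x''}\}\le\mathbb E(\ell_x\ell_{x'}\ell_{x''})^{1/3}=e^{-\rho^2/3}.
$$
Since $q=e^{-(1+o(1))\rho^2/4}$, we have $e^{-\rho^2/3}=o(q)$.

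Here $f_k(x,\cdot)=\mathbb 1\{0\le x+kt\le1\}\,\ell_{x+kt}$. So for $t\ge\Delta$, we have $z_2(t)=q(1-t)_+$ and
$$
g_j(t)\ge|\mathcal S_0\cap\mathcal S_j|-\sum_{0<m<j}|\mathcal S_0\cap\mathcal S_m\cap\mathcal S_j|
\ge(1-jt)_+\big(q-(j-1)e^{-\rho^2/3}\big).
$$
Note that $\int_0^\infty\frac t2(1-jt)_+\,{\rm d}t=1/(12j^2)$ and $\Delta\to0$. By (7), $\mathsf{ZZ}(M)\ge(c_M-o(1))\,q/12$ for each finite $M$, and hence also for $M=\infty$.

On the other hand, $\overline{\mathsf{ZZ}}(2)\le q/12+\Delta^2/4$. Theorem 1 then gives $\overline{\mathsf{ZZ}}(M)\le(c_M+o(1))\,q/12$. ∎

## Appendix B: Proof of Theorem 2

Monotonicity follows from (7). For the upper bound, define
$$
a_j=\int_0^\infty\frac s2\,g_j(s/j)\,{\rm d}s.
$$
By (7),
$$
\mathsf{ZZ}(M)=\sum_jw_M(j)\frac{a_j}{j^2},\qquad a_{rj}\le a_j\le a_1=\mathsf{ZZ}(2)<\infty.
$$
Fix a finite $M$. For $p=1,2$, let $A_p=\sum_{j\le M}a_jj^{-p}$ and $H_p=\sum_{j\le M}j^{-p}$. Lemma 3 with $F(j)=a_1-a_j$ gives $A_1H_2\le A_2H_1$. Therefore the function
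$$
x\mapsto\frac{xA_2-A_1}{xH_2-H_1}
$$
is non-increasing on $[M,\infty)$, where its denominator is positive. Its values at $M$ and $M+1$ are $\mathsf{ZZ}(M)/c_M$ and $\mathsf{ZZ}(M+1)/c_{M+1}$. Iterating proves the upper bound for finite $N$, and monotone convergence gives $N=\infty$.

The upper constant is sharp by Proposition 1. The lower constant is attained by Gaussian posteriors, by Theorem 5. ∎

## Appendix C: Proof of Theorem 3

Monotonicity again follows from (7). If $\lambda$ satisfies (9), then (7) gives
$$
z_N(t)=\sum_nw_N(n)g_n(t)\le\sum_{r,j}\lambda_rw_M(j)g_{rj}(t)\le\sum_r\lambda_rz_M(rt).
$$
Lemma 2 yields the upper bound.

*Sharpness for finite $N$.* Write $\kappa=\kappa(M,N)$. By linear programming duality, there are $m_n\ge0$, with $m_n=0$ for $n\ge N$, such that
$$
\sum_nw_N(n)m_n=\kappa,\qquad\sum_jw_M(j)m_{rj}\le r^{-2}\quad\text{for all }r\ge1. \tag{13}
$$
Fix a transcendental $\theta>1$ and an integer $K\ge1$. Let $\mathbf Y=(k,n)\in[1:K]\times[1:N-1]$ have probability $2\gamma\theta^{-2k}m_n$, where $\gamma$ is a normalizing constant. Given $\mathbf Y=(k,n)$, let $X$ be uniform on $\{0,n\theta^k\}$.

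Each posterior has only two atoms, so no three of the sets in (6) meet. Thus
$$
g_j(t)=\gamma\sum_{(k,n):\ n\theta^k=jt}\theta^{-2k}m_n.
$$

Suppose that $z_M(t)>0$. Then $t\le N\theta^K$, and $t=(r/b)\theta^k$ with coprime positive integers $r,b$. The index $k$ is unique because $\theta$ is transcendental. The solutions of $n\theta^k=jt$ are $(j,n)=(bl,rl)$ with $l\ge1$. Using $w_M(bl)\le w_M(l)$ and (13), we obtain
$$
z_M(t)=\gamma\theta^{-2k}\sum_lw_M(bl)m_{rl}\le\gamma(r\theta^k)^{-2}\le\gamma\min\{1,t^{-2}\}.
$$
This majorant is non-increasing, so
$$
\overline{\mathsf{ZZ}}(M)\le\gamma\Big(\frac14+\frac12\ln(N\theta^K)\Big).
$$

On the other hand, $z_N(\theta^k)=\gamma\kappa\theta^{-2k}$ for $k\in[1:K]$. Valley filling on the intervals $(\theta^{k-1},\theta^k]$ gives
$$
\overline{\mathsf{ZZ}}(N)\ge\frac{\gamma\kappa K}4(1-\theta^{-2}).
$$
As $K\to\infty$, the ratio of these two estimates tends to $\kappa(1-\theta^{-2})/(2\ln\theta)$. This tends to $\kappa$ as $\theta\downarrow1$.

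*Sharpness for $N=\infty$.* Since $\overline{\mathsf{ZZ}}(\infty)\ge\overline{\mathsf{ZZ}}(N)$, it suffices to show that $\kappa(M,\infty)\le\sup_{N<\infty}\kappa(M,N)$. The sequence $\lambda\equiv1$ is always feasible, so optimal solutions for finite $N$ satisfy $\lambda_r\le r^2\pi^2/6$. They therefore converge coordinatewise along a subsequence $N\to\infty$. Each constraint involves finitely many variables, so the limit satisfies (9) with $N=\infty$. Fatou's lemma gives the claim. ∎

## Appendix D: Proof of Theorem 4

The inequality $\mathsf B(M)\le\mathsf B(\infty)$ holds by (3). For the other direction, fix $i$, $t$, a finite $N\ge2$, and an $N$-tuple $\mathcal U$ of spacing $t$. Extend it to all $k\in\mathbb Z$ by
$$
\mathbf u_{k+N-1}=\mathbf u_k+(\mathbf u_{N-1}-\mathbf u_0).
$$
Then $(\mathbf u_k)_i=kt$ for all $k$. By Lemma 1, $g(k,k+n)$ has period $N-1$ in $k$. Let $G_n$ be its average over one period. Lemma 1 also gives
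$$
\frac{h(\mathcal U)}{N-1}\le\sum_{n\ge1}G_n. \tag{14}
$$

For $r\ge1$ and $s\in\mathbb Z$, the tuple $(\mathbf u_{s+rk}-\mathbf u_s)_{k=0}^{M-1}$ has spacing $rt$. It is obtained by translating and deleting points, so
$$
(M-1)\,z_M(rt)\ge\sum_{0\le k<l\le M-1}g(s+rk,s+rl).
$$
Averaging over one period in $s$ yields
$$
z_M(rt)\ge\sum_jw_M(j)\,G_{rj}. \tag{15}
$$
If $\lambda$ is feasible for $\kappa(M,\infty)$, then (14) and (15) give
$$
\frac{h(\mathcal U)}{N-1}\le\sum_{r,j}\lambda_rw_M(j)G_{rj}\le\sum_r\lambda_rz_M(rt).
$$
Taking the supremum over $\mathcal U$ and $N$ and applying Lemma 2, we obtain $\mathsf B(\infty)\le\kappa(M,\infty)\,\mathsf B(M)$.

*Proof of (10).* Dividing (9) by $n^2$ and summing gives $c_M\sum_r\lambda_r/r^2\ge c_\infty$. This is the lower bound.

For the upper bound, put $L=M-1$ and choose
$$
\lambda_1=1,\qquad\lambda_r=\frac{\varphi(r)}L+\frac{r^2}{L^2}\quad(2\le r\le L),\qquad\lambda_r=1\quad(r>L).
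$$
If $n=1$ or $n>L$, the term $r=n$ alone gives (9). If $2\le n\le L$, the left side of (9) is at least
$$
1-\frac{n-1}L+\Big(1-\frac nL\Big)\sum_{r\mid n,\ r\ge2}\frac{\varphi(r)}L+\frac{n^2}{L^2}=1+\frac n{L^2}.
$$
So $\lambda$ is feasible. Its cost is at most $1+(\Phi(L)-1)/L+1/L+1/L$, as required.

*Proof of (11).* By (1), $c_\infty-c_M=(\ln M+O(1))/M$. By Lemma 3, $\Phi(M)=(6/\pi^2)\ln M+O(1)$. Hence both ends of (10) have the expansion in (11). The supremum is at least $c_\infty/c_M$ by Proposition 1, after appending $d-1$ zero coordinates to the input. ∎

## Appendix E: Proof of Proposition 2

Let $n$ be large, and put $\varepsilon=n^{-2/3}$ and $p=1/(3n)$. Then $\varepsilon^2=o(p)$ and $n\varepsilon\to\infty$. Choose $\alpha_1,\beta_1,\dots,\alpha_n,\beta_n\in(0,\varepsilon)$ linearly independent over $\mathbb Q$.

Let $Y$ be uniform on $[1:n]$. Given $Y=y$, let $\mathbf X$ be uniform on the three horizontal segments of length $\varepsilon$ with left endpoints
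$$
(0,0),\qquad(y/n,\ \alpha_y),\qquad(2y/n,\ \alpha_y+\beta_y).
$$
Each segment, jointly with its value of $y$, has probability $p$.

Since $0\le X_2\le2\varepsilon$, the coordinate $i=2$ contributes at most $\varepsilon^2=o(p)$ to (4). So does the range $t\le2\varepsilon$ for $i=1$. From now on, let $i=1$ and $t>2\varepsilon$.

For a tuple of spacing $t$, call a pair $k<l$ *active* if $|\mathcal S_k\cap\mathcal S_l|>0$. This happens exactly when, for some $y$ and some $|\delta|<\varepsilon$, the vector $\mathbf u_l-\mathbf u_k$ is one of
$$
(y/n+\delta,\ \alpha_y),\qquad(y/n+\delta,\ \beta_y),\qquad(2y/n+\delta,\ \alpha_y+\beta_y).
$$
In that case $|\mathcal S_k\cap\mathcal S_l|=p(1-|\delta|/\varepsilon)$.

*Three hypotheses.* For $t\le1$, choose $y$ with $|t-y/n|\le1/n$. Start at $\mathbf u_0=\mathbf 0$ and take the steps $(t,\beta_y)$ and $(t,\alpha_y)$, in this order. Each of the three pairs has overlap at least $p(1-2/(n\varepsilon))$.

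On $\mathcal S_0\cap\mathcal S_2$, the observation is $y$ and $x_2=0$. The point $\mathbf x+\mathbf u_1$ then has height $\beta_y$, where there is no segment. So the triple intersection is null, and $z_3(t)\ge(3/2-o(1))p$.

For $1<t\le2$, take two steps $(t,\alpha_y+\beta_y)$ with $|t-2y/n|\le2/n$. This gives $z_3(t)\ge(1-o(1))p$. Both estimates are uniform in $t$, so
$$
\mathsf{ZZ}(3)\ge\Big(\frac32\cdot\frac14+\frac34-o(1)\Big)p=\Big(\frac98-o(1)\Big)p.
$$

*Four hypotheses.* If $t\ge2+\varepsilon$, no pair is active. If $t\ge1+\varepsilon$, only consecutive pairs can be active, so $z_4(t)\le p$. For the remaining $t$, we claim that $h(\mathcal U)\le4p$. By Lemma 1, we may assume that at least five of the six pairs are active.

Then at least two triples $k<l<m$ have all their pairs active. By linear independence, the two steps of such a triple have heights $\alpha_y$ and $\beta_y$, in some order, for a single $y$. Their horizontal lengths differ by less than $2\varepsilon<t$, so $l-k=m-l$.

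The triples are therefore $(0,1,2)$ and $(1,2,3)$, and exactly five pairs are active. The three steps have heights $(\alpha_y,\beta_y,\alpha_y)$ or $(\beta_y,\alpha_y,\beta_y)$. In either case, for some $k$, the steps from $\mathbf u_k$ to $\mathbf u_{k+2}$ have heights $\alpha_y$ and then $\beta_y$.

On $\mathcal S_k\cap\mathcal S_{k+2}$, the points $\mathbf x+\mathbf u_k$ and $\mathbf x+\mathbf u_{k+2}$ lie in the first and third segments. The point $\mathbf x+\mathbf u_{k+1}$ has height $\alpha_y$, and its first coordinate is the average of theirs. It therefore lies in the second segment, where the density is the same. Hence $g(k,k+2)=0$, which proves the claim.

These upper bounds on $z_4$ are non-increasing in $t$, so
$$
\overline{\mathsf{ZZ}}(4)\le\Big(\frac43\cdot\frac14+\frac34+o(1)\Big)p=\Big(\frac{13}{12}+o(1)\Big)p.
$$
Since $13/12<9/8$, the proposition holds for large $n$. ∎

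## Appendix F: Ancillary Lemma

**Lemma 3.** *Let $H_p=\sum_{n\le M}n^{-p}$. Suppose that $F:[1:M]\to[0,\infty)$ satisfies $F(1)=0$, and that $F(k)\le F(n)$ whenever $k\mid n$. Then*
$$
\sum_{n\le M}\frac{F(n)}n\ \ge\ \Phi(M)\sum_{n\le M}\frac{F(n)}{n^2}\ \ge\ \frac{H_1}{H_2}\sum_{n\le M}\frac{F(n)}{n^2}.
$$
*Moreover, $\Phi(M)=(6/\pi^2)\ln M+O(1)$.*

*Proof:* Let $k\in[1:M]$ and $m=\lfloor M/k\rfloor\ge1$. For $r\ge2$,
$$
\frac{\varphi(r)}{r^2}\le\frac{r-1}{r^2}\le\frac1{r+1}\le\ln\frac{r+1}r.
$$
Summing over $m<r\le M$ and using $M+1\le k(m+1)$ gives
$$
0\le\Phi(M)-\Phi(M/k)\le\ln k\le\varphi(k). \tag{16}
$$
The last inequality follows from the standard bound $\varphi(k)\ge\sqrt k$ for $k\notin\{2,6\}$, together with $\ln2<1$ and $\ln6<2$.

Since $n=\sum_{r\mid n}\varphi(r)$,
$$
\sum_{n\le M}\frac{F(n)}n=\sum_{rk\le M}\frac{F(rk)\,\varphi(r)}{r^2k^2}.
$$
The terms with $k=1$ sum to $\sum_{r=2}^MF(r)\varphi(r)/r^2$. In the other terms, use $F(rk)\ge F(k)$. This gives
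$$
\sum_{n\le M}\frac{F(n)}n\ge\sum_{k=2}^M\frac{F(k)}{k^2}\big(\varphi(k)+\Phi(M/k)\big),
$$
and (16) yields the first inequality of the lemma.

The same totient identity gives $H_1=\sum_{k\le M}\Phi(M/k)/k^2$. By (16),
$$
0\le H_2\,\Phi(M)-H_1\le\sum_{k\ge1}\frac{\ln k}{k^2}<\infty.
$$
This proves the second inequality. It also proves the asymptotic formula, because $H_1=\ln M+O(1)$ and $H_2=\pi^2/6+O(1/M)$. ∎
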